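# A Simple Proof That $k$-of-$N$ CFR Finds Robust Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question about any robust planning algorithm is why its output can be trusted. For $k$-of-$N$ counterfactual regret minimization (CFR) in continuing Markov decision processes with uncertain rewards, the answer is the optimality theorem of Mohammedalamen et al. (2025). Its published proof relies on the performance difference lemma and the Azuma–Hoeffding inequality. In this paper, we give a short proof that uses neither. A single Bellman step bounds the regret on every run. The guarantee for a randomly sampled policy then follows by taking an expectation, with no concentration argument. The guarantee for the best policy follows from a difference of squares and the inequality of arithmetic and geometric means. Both guarantees come out slightly stronger than the originals.

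## 1 Introduction

An agent that is unsure of its reward function needs a policy that does well even when the uncertainty resolves badly. For example, a delivery robot whose reward models disagree about an unfamiliar corridor should plan with the pessimistic models in mind. The $k$-of-$N$ objective of Chen & Bowling (2012) makes this precise: draw $N$ reward functions from a belief and score a policy by its average return on the worst $k$. Mohammedalamen et al. (2025) use this objective to build agents that learn caution. Their main theorem (their Theorem 3) says that running a no-regret learner at each state of a discounted Markov decision process (MDP) approximately optimizes it.

Existing analyses of such algorithms rest on two imported results. The performance difference lemma (Kakade, 2003) converts regret at individual states into regret over policies, by way of discounted state distributions. The Azuma–Hoeffding inequality (Hoeffding, 1963; Azuma, 1967) then converts sampled regret into expected regret. To treat a randomly sampled policy, the published proof conditions on the resulting concentration event and applies Markov's inequality inside it. Our aims are (i) to remove both imported results, (ii) to remove the conditioning, and (iii) to lose nothing in the statement.

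The paper makes three contributions:

1. We bound the sampled regret by examining one state, the one where cumulative regret is largest. This adapts a standard contraction argument and needs no state distributions.
2. We show that the guarantee for a sampled policy needs only a first moment. Its sampling error term and its factor $1-p$ can both be deleted.
3. We obtain the guarantee for the best policy from one use of the inequality of arithmetic and geometric means (AM–GM). No moment generating function is estimated, and the sampling error term shrinks by a factor of $\sqrt2$.

Section 2 uses a small example to separate the two guarantees. Section 3 defines the setting and the algorithm, and Section 4 states the results. Sections 5 and 6 discuss limitations and impact. Appendix A reviews earlier work, and Appendix B contains the complete proofs.

## 2 A Motivating Example

Take one state, two actions, discount factor zero, and $k=N=1$. The belief gives the two actions rewards $(1,0)$ with probability $3/4$ and $(0,1)$ otherwise, so the first action is optimal. Suppose we run regret matching (Hart & Mas-Colell, 2000) for $T$ iterations from the uniform policy. Must it ever produce a good policy?

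It need not. With probability $4^{-T}$, every sample is $(0,1)$. The learner then plays the second action from iteration two onward, and all of its policies are at least $1/4$ below optimal. Its average regret nevertheless tends to zero. Any guarantee must therefore pay something for unlucky samples.

The two parts of the optimality theorem pay differently. The bound for the best policy adds a term of order $\sqrt{\log(1/p)/T}$ for failure probability $p$. The bound for a sampled policy, which follows Johanson et al. (2012), adds that term and then also divides by a second failure probability $q$. We will see that the division alone covers both an unlucky run and an unlucky choice of policy. Only the best policy calls for a tail estimate.

## 3 Robust Policies from Local Regret

**Markov Decision Processes.** Fix finite sets of states $\mathcal S$ and actions $\mathcal A$, a known transition kernel $P$, an initial state distribution $d_\varnothing$, and a discount factor $\gamma\in[0,1)$. Reward functions map $\mathcal S\times\mathcal A\times\mathcal S$ to $[-U,U]$, where $U>0$. Policies are stationary and may randomize. The normalized return of policy $\pi$ is
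$$
v_s(\pi;r)=(1-\gamma)\,\mathbb E_\pi\Big[\sum_{i\ge0}\gamma^i\, r(S_i,A_{i+1},S_{i+1})\,\Big|\,S_0=s\Big],
\qquad
v_\varnothing(\pi;r)=\sum_s d_\varnothing(s)\,v_s(\pi;r).
$$
Returns lie in $[-U,U]$ and are linear in $r$. Action values and advantages are
$$
Q_s(a,\pi;r)=\mathbb E_{S'\sim P(\cdot\mid s,a)}\big[(1-\gamma)\,r(s,a,S')+\gamma\, v_{S'}(\pi;r)\big],
\qquad
\rho_s(a,\pi;r)=Q_s(a,\pi;r)-v_s(\pi;r).
$$
Conditioning on the first step gives $v_s(\pi;r)=\mathbb E_{A\sim\pi(\cdot\mid s)}[Q_s(A,\pi;r)]$.

**Robust Optimization.** Let $1\le k\le N$, and let $r_1,\dots,r_N$ be independent draws from a belief $\mathcal R$ over reward functions. The $k$-of-$N$ objective is
$$
J(\pi)=\mathbb E\Big[\min_{I\subseteq\{1,\dots,N\},\ |I|=k}\ \frac1k\sum_{j\in I}v_\varnothing(\pi;r_j)\Big].
$$
A *$\mu_{k\text{-of-}N}$-robust policy* is a maximizer $\pi^*$ of $J$. One exists because $J$ is continuous on the compact set of policies. A policy $\pi$ is an *$\varepsilon$-approximation* to it if $J(\pi^*)-J(\pi)\le\varepsilon$.

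**Complete Algorithm.** On iteration $t=1,\dots,T$, $k$-of-$N$ CFR holds a policy $\pi^t$ and takes three steps:

1. Draw a batch $r^t_1,\dots,r^t_N$ from $\mathcal R$, independently of each other and of the past.
2. Let $\bar r^t$ be the average of the $k$ draws under which $\pi^t$ has the lowest return $v_\varnothing$, breaking ties arbitrarily.
3. At each state $s$, pass $Q_s(\cdot,\pi^t;\bar r^t)$ to a local learner, which returns $\pi^{t+1}(\cdot\mid s)$.

As in Section 5 of Mohammedalamen et al. (2025), the only assumption on the learners is a regret bound $C^T$ that holds on every run:
$$
\sum_{t=1}^T\rho_s(a,\pi^t;\bar r^t)\le C^T\qquad\text{for all } s\in\mathcal S,\ a\in\mathcal A. \tag{1}
$$
For instance, regret matching gives $C^T=2U\sqrt{|\mathcal A|T}$.

## 4 Optimality in Continuing MDPs

Write $f_t(\pi)=\min_{|I|=k}\frac1k\sum_{j\in I}v_\varnothing(\pi;r^t_j)$ for the score of $\pi$ on batch $t$. Define the *sampled gap*, the *true gap*, and the average regret bound by
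$$
X_t=f_t(\pi^*)-f_t(\pi^t),\qquad g_t=J(\pi^*)-J(\pi^t),\qquad b=\frac{C^T}{(1-\gamma)T}.
$$
Let $\mathbb E_t$ denote expectation given everything that precedes batch $t$, including $\pi^t$. The batch is independent of that information, so
$$
|X_t|\le 2U,\qquad \mathbb E_t[X_t]=g_t\in[0,2U]. \tag{2}
$$

The dynamics of the MDP enter only through the following deterministic fact.

**Lemma 1.** *On every run, $\frac1T\sum_t X_t\le b$.*

Taking expectations settles the case of a sampled policy.

**Theorem 1.** *Let $q\in(0,1)$, and let $\tau$ be uniform on $\{1,\dots,T\}$ and independent of the run. With probability at least $1-q$, we have $g_\tau\le b/q$.*

For the best policy, it is enough to bound the average gap.

**Theorem 2.** *Let $p\in(0,1)$. With probability at least $1-p$,*
$$
\frac1T\sum_{t=1}^T g_t\le b+4U\sqrt{\frac{\log(1/p)}{T}}.
$$

Together, these give the optimality theorem with its original constants.

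**Theorem 3** (Mohammedalamen et al., 2025, Theorem 3)**.** *Let $p,q\in(0,1)$ and*
$$
\varepsilon^T=\frac{C^T}{(1-\gamma)T}+4U\sqrt{\frac{2\log(1/p)}{T}}.
$$
*The best of $\pi^1,\dots,\pi^T$ is an $\varepsilon^T$-approximation to a $\mu_{k\text{-of-}N}$-robust policy with probability at least $1-p$. One of them chosen uniformly at random is an $\varepsilon^T/q$-approximation with probability at least $(1-p)(1-q)$.*

All four statements are proved in Appendix B.

## 5 Conclusions and Future Work

The optimality of $k$-of-$N$ CFR follows from a Bellman step, AM–GM, and Markov's inequality. Like the published proof, ours first bounds regret on each run and then accounts for sampling. The table shows what each stage requires.

| Stage | Published proof | This proof |
|---|---|---|
| Local to global regret | Discounted state distributions and the performance difference lemma (cited) | One Bellman step at a maximizing state |
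| Best policy | Azuma–Hoeffding inequality (cited) | A product with mean one, bounded by AM–GM |
| Sampled policy | Concentration, then conditional Markov, then a product of probabilities | Markov's inequality alone |

Two limitations remain. First, our constant is not optimal: the sharp form of Hoeffding's lemma would shrink the sampling term in Theorem 2 by a further factor of $\sqrt2$. Second, we assume known transitions and exact policy evaluation, as the original theorem does. Lemma 1 needs one transition kernel shared by all iterations, so uncertain transitions would require a different argument.

## 6 Broader Impact

A short proof makes a safety-related guarantee easier to audit. The guarantee is still relative to the belief $\mathcal R$, and it gives no protection against hazards that the belief omits.

## References

- K. Azuma. Weighted sums of certain dependent random variables. *Tohoku Mathematical Journal*, 1967.
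- N. Cesa-Bianchi, A. Conconi, and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory*, 2004.
- K. Chen and M. Bowling. Tractable objectives for robust policy optimization. *NIPS*, 2012.
- E. Even-Dar, S. Kakade, and Y. Mansour. Experts in a Markov decision process. *Advances in Neural Information Processing Systems 17*, 2005.
- G. Farina, C. Kroer, and T. Sandholm. Stochastic regret minimization in extensive-form games. *ICML*, 2020.
- S. Hart and A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, 2000.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.
- M. Johanson, N. Bard, N. Burch, and M. Bowling. Finding optimal abstract strategies in extensive-form games. *AAAI*, 2012.
- M. Jonckheere, C. Mignacco, and G. Stoltz. Policy optimization via Adv2: Adversarial learning on advantage functions. *TMLR*, 2025.
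- S. Kakade. *On the Sample Complexity of Reinforcement Learning*. PhD thesis, University College London, 2003.
- I. Kash, M. Sullins, and K. Hofmann. Combining no-regret and Q-learning. *AAMAS*, 2020.
- W. Kuszmaul. A simple and combinatorial approach to proving Chernoff bounds and their generalizations. arXiv:2501.03488, 2025.
- E. Lockhart et al. Computing approximate equilibria in sequential adversarial games by exploitability descent. *IJCAI*, 2019.
- M. Mohammedalamen, D. Morrill, A. Sieusahai, Y. Satsangi, and M. Bowling. Learning to be cautious. *TMLR*, 2025. First version arXiv:2110.15907, 2021.
- D. Morrill, T. Walsh, D. Hernandez, P. Wurman, and P. Stone. Composing efficient, robust tests for policy selection. *UAI*, 2023.
- W. Mulzer. Five proofs of Chernoff's bound with applications. arXiv:1801.03365, 2018.
- M. Puterman. *Markov Decision Processes*. Wiley, 1994.
- G. Shafer and V. Vovk. *Probability and Finance: It's Only a Game!* Wiley, 2001.
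- J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.
- I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 2024.

## A Related Work

The **$k$-of-$N$ objective** and its algorithm are due to Chen & Bowling (2012), and Morrill et al. (2023) apply them to test construction. The closest work is Mohammedalamen et al. (2025), which contains the only earlier proof of Theorem 3 that we know. We keep its observation that the $k$ worst rewards for the learner can only overstate a competitor's score. Extracting a best or random iterate from play against a best-responding opponent comes from Johanson et al. (2012) and Lockhart et al. (2019).

In **online MDPs**, placing a learner at each state goes back to Even-Dar et al. (2005). Jonckheere et al. (2025) give a short analysis for arbitrary learners in episodic problems, using the performance difference lemma. Our Lemma 1 uses only the one-step identity that yields that lemma when unrolled, and finishes with the usual contraction argument of dynamic programming (Puterman, 1994). Kash et al. (2020) already combine local regret bounds with contraction, for a different algorithm and under a two-sided regret assumption.

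In **online-to-batch conversion**, regret on samples becomes a bound on expected performance. The expectation step in Theorem 1 is the standard one. High-probability versions typically invoke Azuma–Hoeffding (Cesa-Bianchi et al., 2004; Farina et al., 2020).

In **testing by betting**, tail bounds come from nonnegative products with mean one (Ville, 1939; Shafer & Vovk, 2001; Waudby-Smith & Ramdas, 2024). The product in our proof of Theorem 2 is of this kind. Such products are usually bounded through a second-order estimate of the logarithm. We instead multiply by conjugate factors and apply AM–GM to the samples and their conditional means together. We have not seen this step elsewhere, although Hoeffding (1963) uses AM–GM to pool unequal means, and the resulting tail bound is not new. Mulzer (2018) and Kuszmaul (2025) present other elementary routes to concentration.

## B Proofs of Optimality in Continuing MDPs

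We repeat each statement before proving it. Dividing all rewards, returns, and $C^T$ by $2U$, with the policies left as they are, we may assume $2U=1$. We use Markov's inequality in the following form: if $Y\ge0$ and $\mathbb E[Y]\le m$, then $\mathbb P[Y>m/\delta]\le\delta$ for every $\delta>0$.

**Lemma 1.** *On every run, $\frac1T\sum_t X_t\le b$.*

*Proof.* Fix the run and let $D(s)=\sum_t\big(v_s(\pi^*;\bar r^t)-v_s(\pi^t;\bar r^t)\big)$. Choose $s$ to maximize $D$, and draw $A\sim\pi^*(\cdot\mid s)$ and $S'\sim P(\cdot\mid s,A)$. Adding and subtracting $Q_s(A,\pi^t;\bar r^t)$ gives
$$
\begin{aligned}
D(s)&=\mathbb E\sum_t\rho_s(A,\pi^t;\bar r^t)+\mathbb E\sum_t\big(Q_s(A,\pi^*;\bar r^t)-Q_s(A,\pi^t;\bar r^t)\big)\\
&\le C^T+\gamma\,\mathbb E[D(S')]\ \le\ C^T+\gamma D(s).
\end{aligned}
$$
Here (1) bounds the first sum, and the immediate rewards cancel in the second. Hence $\max D\le C^T/(1-\gamma)=bT$.

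By linearity, $v_\varnothing(\pi;\bar r^t)$ is one of the averages in the minimum that defines $f_t(\pi)$. So $f_t(\pi)\le v_\varnothing(\pi;\bar r^t)$ for every $\pi$, with equality at $\pi^t$ by the choice of $\bar r^t$. Therefore $\sum_tX_t\le\sum_{s'}d_\varnothing(s')D(s')\le bT$. ∎

**Theorem 1.** *For an independent uniform index $\tau$, $\ \mathbb P[g_\tau>b/q]\le q$.*

*Proof.* By (2) and Lemma 1, $g_\tau\ge0$ and $\mathbb E[g_\tau]=\mathbb E\big[\frac1T\sum_tX_t\big]\le b$. In particular, $b\ge0$. Apply Markov's inequality. ∎

**Theorem 2.** *With $\lambda=\sqrt{\log(1/p)/T}$, $\ \mathbb P\big[\frac1T\sum_tg_t>b+2\lambda\big]\le p$.*

*Proof.* Since $g_t\le1$ and $b\ge0$, we may assume $\lambda<1$. Let
$$
M=\prod_{t=1}^T\frac{1-\lambda X_t}{1-\lambda g_t}.
$$
By (2), factor $t$ is positive and has mean one under $\mathbb E_t$, so $\mathbb E[M]=1$.

Suppose that $\frac1T\sum_tg_t>b+2\lambda$. By Lemma 1, the $2T$ positive numbers $1+\lambda X_t$ and $1-\lambda g_t$ have arithmetic mean
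$$
1+\frac{\lambda}{2T}\sum_t(X_t-g_t)<1-\lambda^2 .
$$
By AM–GM, their product is less than $(1-\lambda^2)^{2T}$. Using $X_t^2\le1$ and $1-\lambda^2\le e^{-\lambda^2}$, we get
$$
M=\frac{\prod_t(1-\lambda^2X_t^2)}{\prod_t(1+\lambda X_t)(1-\lambda g_t)}>\frac{(1-\lambda^2)^T}{(1-\lambda^2)^{2T}}\ge e^{\lambda^2T}=\frac1p .
$$
By Markov's inequality, this has probability at most $p$. ∎

**Theorem 3.** *We have $\min_tg_t\le\varepsilon^T$ with probability at least $1-p$, and $g_\tau\le\varepsilon^T/q$ with probability at least $(1-p)(1-q)$.*

*Proof.* In our units, $\varepsilon^T=b+2\sqrt2\,\lambda$. The first claim follows from Theorem 2, because a minimum is at most an average. The second follows from Theorem 1, because $b\le\varepsilon^T$ and $1-q\ge(1-p)(1-q)$. ∎
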